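# Tight Bounds for Minimum Spanning Trees on Pointer Machines with Few Handles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettie and Ramachandran showed that a pointer machine can find a minimum spanning tree in time proportional to the decision-tree complexity of the problem, which is now known to be linear. We determine how much this depends on writing pointers into the input. The graph is given by adjacency lists, and weights can only be copied and compared. The machine has unlimited working memory and may write integers anywhere, but at most $h$ input records at a time may hold a pointer that it wrote (a *handle*). On connected simple graphs with $n$ vertices and $m\ge 2n$ edges, the randomized complexity of the problem is

$$\Theta\Big(m\log\log\Big(4+\frac{n}{h+m/n}\Big)\Big).$$

A deterministic algorithm attains this bound when $m\ge n\log n$. In particular, for $m=o(n^2)$, linear time requires $\Omega(n)$ handles.

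The lower bound also holds for verification, and it does not restrict which weights are compared. It assumes that the two list entries of an edge do not point to each other. For $h=0$ and singly linked lists, we remove this assumption.

Additional Key Words and Phrases: Decision trees, lower bounds, minimum spanning tree, pointer machine

## 1. *Introduction*

The complexity of the comparison-based minimum spanning tree (MST) problem took fifty years to settle. Yao [1975] and Cheriton and Tarjan [1976] reached $O(m\log\log n)$ time. Faster algorithms followed, among them those of Fredman and Tarjan [1987] and Chazelle [2000] and the randomized linear-time algorithm of Karger et al. [1995]. Pettie and Ramachandran [2002] proved that the deterministic running time equals the decision-tree complexity $\mathcal T^*(m,n)$ up to a constant factor, even on a pointer machine. Recently Khanna et al. [2026] showed that $\mathcal T^*(m,n)=O(m)$, and Zadeh [2026] placed the worst-case number of comparisons between $1.641m$ and $5.824m$ for large $m$.

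The running time in the theorem of Pettie and Ramachandran therefore cannot be improved. What remains to ask is how far the machine can be weakened before time and comparisons part ways. They showed that random access is unnecessary. Their algorithm does, however, attach pointers to the graph. Such pointers lead from a vertex to its heap node or contracted vertex, and they bind a small subgraph to its precomputed decision tree. We call them *handles*. Much can be done without handles: depth-first search and Borůvka steps take linear time with integer marks alone.

In this article we find the exact price of limiting the number of handles to $h$. Put

$$K=\frac{n}{h+m/n},\qquad \lambda=\log\log(4+K).$$

For adjacency-list inputs with $2n\le m\le\binom n2$, we prove that finding or verifying an MST takes $\Omega(m\lambda)$ expected time, even with bounded error. We give a randomized algorithm with expected time $O(m\lambda)$ and a deterministic one with time $O(m\lambda+n\log n)$. When $h$ and $m/n$ are at most $n^{1-\epsilon}$, the old bound $m\log\log n$ is thus the true randomized complexity, although $O(m)$ comparisons suffice. Precomputation does not help, since the lower bound allows a different program for each $n$, $m$ and $h$.

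The representation matters to the proof. The general lower bound allows doubly linked lists, but no pointers between the two entries of an edge. A second lower bound allows such pointers when $h=0$ and the lists are singly linked.

The closest earlier bound we know of is an $\Omega(m\log\log n)$ bound of Tarjan for algorithms that follow a restricted comparison rule (see the account in Zadeh [2026]). We allow all comparisons. The superlinear bounds of Pettie [2006] for MST verification and of Tarjan [1979] for set union concern online problems, whereas our machine has its whole input from the start. Elmasry et al. [2015] give MST algorithms for read-only input and small working memory. Here working memory is unlimited.

Section 2 defines the model. Section 3 describes the hard inputs and the comparisons they force, and Sections 4 and 5 prove the two lower bounds. Section 6 gives the algorithms. Section 7 shows that sufficiently dense random graphs need no handles. Sections 8 and 9 discuss the method and open questions.

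## 2. *Preliminaries*

Input graphs are connected and simple, with distinct edge weights. Logarithms are to base 2. MSF stands for minimum spanning forest.

**2.1. THE MACHINE.** The input has one record per vertex, which points to the first *cell* of a nil-terminated adjacency list. An edge $uv$ has a cell in the list of $u$ and a cell in the list of $v$, and these two cells are *mates*. The cell in the list of $u$ holds the weight and four pointers: *owner* (to $u$), *target* (to $v$), *next* and *prev*. Lists are in arbitrary order. The machine starts with a pointer to a separate linked list whose entries point to the vertex records.

All these fields are read-only. In addition, each input record has writable integer fields, called *labels*, and one writable pointer field, its *handle*, which is initially nil. An *$h$-handle machine* never has more than $h$ non-nil handles at once.

The machine may create any number of *work records* and use them freely. One step does one of the following:

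- creates a record;
- copies a pointer, weight or integer between registers, or between a register and a field;
- operates on integers;
- makes a two-way branch on a pointer equality, an integer test, a comparison of two weights, or a fair coin.

Integers cannot be converted to pointers. The output is a list containing one cell of each MST edge. With $h\ge n$ the machine can copy the graph into working memory in linear time, so it is then an ordinary pointer machine.

Our algorithms use ordinary arithmetic on $O(\log n)$-bit integers and never use *prev*. Our lower bounds allow arbitrary operations on unbounded integers, and programs of any size that depend on $n$, $m$ and $h$.

An algorithm *solves MST in time $T$* if, on every input with $n$ vertices and $m$ edges, it takes at most $T$ expected steps and is correct with probability at least $2/3$. In *verification*, a spanning tree is marked in the labels, and the algorithm decides whether it is minimum.

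**2.2. KNOWN RESULTS.** The lightest edge across a cut is in the MSF, and the heaviest edge on a cycle is not. We also use linear-time selection [Blum et al. 1973] and Fibonacci heaps [Fredman and Tarjan 1987], in which deletion takes logarithmic amortized time and the other operations take constant amortized time. The next two results are needed only in Section 6.1.

**LEMMA 2.1** ([Pettie and Ramachandran 2002; Khanna et al. 2026]). *A pointer machine can find the MSF of a multigraph stored in working memory in linear time.*

Expected linear time would be enough for us.

Given a forest $F$, an edge is *$F$-light* unless $F$ connects its endpoints by a path of strictly lighter edges.

**LEMMA 2.2** ([Karger et al. 1995]). *Sample each edge of an $r$-vertex multigraph independently with probability $p$, and let $F$ be the MSF of the sample. The expected number of $F$-light edges is at most $r/p$.*

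## 3. *A Construction and a Key Lemma*

Assume $m\ge 2n$. At least $m/2$ edges lie outside the MST, and making any one of them the lightest edge changes the answer. Each of them must therefore be compared with probability at least $1/3$, so $T=\Omega(m)$. This settles the lower bounds when $K$ is bounded. In Sections 3–5 we assume that $K$ exceeds a sufficiently large constant, and we set

$$L=\lfloor \tfrac14\log K\rfloor .$$

Note that $\log L=\lambda-O(1)$ and $K\le n^2/m\le n$.

**3.1. CUBE GRAPHS.** Let $b\ge2$ and $d$ be integers with

$$m/12\le 2^Lbd\le m/6,\qquad \max\{L,m/n\}\le d\le n/3. \tag{1}$$

A *cube graph* has a *group* of $b$ *ordinary* vertices for each $x\in\{0,1\}^L$, and $d$ further vertices called *hubs*. Two groups are *adjacent* if their indices differ in exactly one coordinate. The list of each ordinary vertex has three sections, in this order.

1. There are $d$ *hub cells*, the $j$th of which leads to hub $j$.
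2. There are $d$ *cross cells*, which lead to distinct vertices in adjacent groups. The *level* of a cross edge is the coordinate in which its two groups differ.
3. There are one or two *path cells*. These belong to a fixed path through the group.

The lists of the hubs and the list of all vertices are in a fixed order.

So far we have used at most $n/2$ vertices and $m/2$ edges. The remaining vertices and edges form a fixed connected simple graph, the *padding*, which is joined to hub 1 by one edge. This is possible because $2n\le m\le n^2/K$.

Path edges are lightest. Next come the cross edges of level 1, then those of level 2, and so on. All other edges are heavier still. The order within each of these classes is arbitrary for now. Bands of weights like these also appear in Pettie and Ramachandran [2002, Lemma 5.4] and in Zadeh [2026].

The number of cross edges is
$$M=2^Lbd/2\ge m/24.$$

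Each input record has an *address*, such as "the $j$th cell of vertex $v$." The addresses are the same in all cube graphs with the given parameters. So are all pointer fields, except the targets of cross cells. A cube graph is determined by the pairing of its cross cells into mates.

**3.2. NECESSARY COMPARISONS.** An execution *settles* a cross edge when it compares that edge with a lighter cross edge of the same level.

**LEMMA 3.1.** *Suppose an algorithm solves MST or verification in time $T$, and let $\tau=\lceil 12T\rceil$. On every cube graph, some execution settles at least $M/5$ edges in its first $\tau$ steps.*

PROOF. For verification, mark the true MST in the input. The path edges connect each group, so at most $2^L-1\le M/5$ cross edges are in the MST.

Let $e$ be any other cross edge, and let $\ell$ be its level. Form a second input by making $e$ the lightest edge of level $\ell$. Consider the cut that separates the groups with $x_\ell=0$ from all other vertices. In the second input $e$ is the lightest edge across this cut, so the correct answer changes.

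Run the algorithm on both inputs with the same coins. The two runs agree until the first one settles $e$. With probability at least $1/3$ both are correct, and then they disagree. So $e$ is settled with probability at least $1/3$. By Markov's inequality, it is settled within $\tau$ steps with probability at least $1/3-1/12=1/4$. The expected number of edges settled by then is at least $(4M/5)/4$. □

**3.3. DECODERS.** A *decoder* is a deterministic procedure that reconstructs a cube graph by asking questions about it. Each question has a number of possible answers, its *arity*, which is determined by the earlier answers. The *cost* of a graph is the product of the arities of the questions asked in reconstructing it.

**LEMMA 3.2.** *A decoder reconstructs at most $B$ graphs at cost at most $B$.*

PROOF. If the questions are answered uniformly at random, each such graph is produced with probability at least $1/B$. □

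## 4. *The Lower Bound*

The idea is as follows. A step of the machine is described by a constant number of bits, while the fact that two edges have the same level is worth $\log L$ bits. A short execution that settles many edges would therefore compress its input. The difficulty is that the machine looks at every edge, and a decoder that asked about each edge at that moment would save nothing. Our decoder postpones these questions. The hub cells make it expensive for the machine to force a question by walking, and the bound on handles lets the decoder profit when a handle forces one.

**4.1. THE FAMILY OF INPUTS.** Set
$$t=\lceil m/n\rceil,\qquad d=Lt,\qquad N=\Big\lfloor \frac{m}{6\cdot 2^Ltd}\Big\rfloor,\qquad b=tN .$$
Since $t\le 2m/n$, the quantity inside the floor is at least $K/(24\cdot2^LL)\ge1$. Also $d\le 2Ln/K\le n/3$. Hence (1) holds, and
$$b\ \ge\ \frac{m}{12\cdot2^Ld}\ \ge\ \frac{n}{24\cdot 2^LL}\ \ge\ \frac nK\ \ge\ h. \tag{2}$$

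Divide each group into $t$ sets of $N$ vertices. Between every two such sets in adjacent groups, choose a perfect matching. Each ordinary vertex now has $d$ cross edges, which we list in any order. Let $\mathcal G$ be the family of all cube graphs obtained in this way.

The mate of a cross cell is one of the $\Lambda=Lbd=d^2N$ cross cells in adjacent groups. Using $k!\ge(k/\mathrm e)^k$, we get
$$|\mathcal G|=(N!)^{M/N}(d!)^{2M/d}\ \ge\ (\Lambda/\mathrm e^3)^M. \tag{3}$$

**4.2. SIMULATING AN EXECUTION.** For each graph in $\mathcal G$, fix an execution given by Lemma 3.1. If it halts early, pad it with idle steps. The decoder first asks for two bits per step, at cost $4^\tau$. One bit gives the outcome of the step if it is a branch. The other says whether the step is *flagged*, as defined below.

The decoder *exposes* a cross edge by asking for the mate of one of its cells. A *plain* exposure has arity $\Lambda$.

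A pointer to an input record is represented by a *name*. A name is either an address or a *pending name* $(a,j)$, where $a$ is the address of a cross cell whose edge is unexposed and $0\le j\le d$. The name $(a,0)$ denotes the target of $a$. For $j\ge1$, the name $(a,j)$ denotes the $j$th hub cell of that target. Whenever an edge is exposed, all pending names that mention its cells are replaced by addresses. Observe that a cross cell is always named by its address.

The decoder keeps a copy of the registers and work records. In this copy integers are omitted, and each weight is replaced by the name of the cell it came from. The decoder also keeps a table with one entry for each non-nil handle, giving a name of the record and the contents of the handle. It simulates the steps as follows.

(a) *Following a read-only pointer.* From an address, the result is known unless the step follows the target of an unexposed cross cell $a$. In that case the result is $(a,0)$. From a pending name $(a,j)$, the result is another name $(a,j')$, the address of a hub, or nil, with one exception: following *next* from $(a,d)$. In that case the decoder first makes a plain exposure of $a$. We call this a *forced* exposure.

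(b) *Reading or writing a handle through a name $\pi$.* The step is flagged if the record has a table entry under a name $\pi'\ne\pi$. If the step is not flagged, then either $\pi$ is in the table or the handle is nil, and the decoder can proceed.

If the step is flagged, the decoder asks which entry is $\pi'$, with arity $h$. At least one of $\pi,\pi'$ is pending. If both are, they have the forms $(a,j)$ and $(a',j)$, where $a\ne a'$ have the same target. Such cells are not mates, so a plain exposure of $a$ leaves $a'$ unexposed. The decoder makes this exposure.

Now exactly one of the two names is pending, and the other reveals the target of its cell. The decoder exposes that cell by asking for one of the $d$ cross cells of the target. This question and the table question have combined arity $hd$, which is at most $\Lambda/L$ by (2). The two names are now equal, and the decoder proceeds.

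(c) *Comparing two weights.* The step is flagged if the weights belong to distinct cross edges of the same level, at least one of them unexposed. In a flagged step, if both edges are unexposed, the decoder makes a plain exposure of the first. It then knows the level of the remaining edge and exposes it with arity $bd=\Lambda/L$.

(d) *Any other step* is simulated directly. All branches, including those in (c), follow the supplied bits. Integers affect pointers and weights only through branches, so omitting them does no harm.

After $\tau$ steps, the decoder makes plain exposures of all remaining cross edges and outputs the graph.

**LEMMA 4.1.** *At least $M/10-\tau/(2d)$ steps are flagged.*

PROOF. A pending name with first component $a$ arises only as $(a,0)$, by copying, or by a move from another such name. Each move raises the second component by at most one. Before a forced exposure of $a$, the machine has therefore moved from $(a,j-1)$ to $(a,j)$ for each $j=1,\dots,d$. Different cells $a$ account for different steps, so there are at most $\tau/d$ forced exposures.

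A flagged step exposes at most two edges. By (c), every settled edge is exposed during the simulation. So the number $k$ of flagged steps satisfies $2k+\tau/d\ge M/5$. □

There are $M$ exposures in all, and each flagged step saves a factor of $L$ on one of them. Every graph in $\mathcal G$ thus has cost at most $4^\tau\Lambda^ML^{-M/10+\tau/(2d)}$. Lemma 3.2 and (3) give

$$\frac M{10}\log L\ \le\ 3M\log \mathrm e+2\tau+\frac{\tau\log L}{2d}\ \le\ 5M+3\tau ,$$

where the last step uses $d\ge L$. Hence $\tau=\Omega(m\lambda)$, and we have proved the following.

**THEOREM 4.2.** *Let $2n\le m\le\binom n2$ and $h\ge0$. With the input representation of Section 2.1, every $h$-handle machine that solves MST or verification takes time $\Omega(m\lambda)$.*

## 5. *Allowing Pointers Between Mates*

Suppose now that each cell has a pointer *mate* in place of *prev*. The machine can then pass from the cross cells of one list to those of another in one step, and Lemma 4.1 fails. For $h=0$ we recover the bound by exposing edges in order of list position rather than in order of execution. In this section $K=n^2/m$.

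**5.1. LAYERED INPUTS.** Let $d=\max\{\lceil\log n\rceil,\lceil m/n\rceil\}$. For large $K$ we have $m/d^2\ge\sqrt K\ge 6\cdot 2^LL$. Let $N$ be the largest multiple of $L$ with $6\cdot2^Ld^2N\le m$, and let $b=dN$. Then (1) holds.

Divide group $x$ into sets $V_{x,i}$ of size $N$, for $i\in\mathbb Z_d$. Call $x$ even or odd according to its number of ones. *Layer $p$* consists of the $p$th cross cell of every ordinary vertex.

For each $p$ and $i$, pair the layer-$p$ cells of the sets $V_{x,i}$, $x$ even, with those of the sets $V_{y,i+p}$, $y$ odd. Use exactly $N/L$ edges for each adjacent pair $x,y$. The graph is simple, since different layers lead from a vertex to sets with different second indices. Within each level, give edges of earlier layers smaller weights.

For fixed $p$ and $i$, we split each of $2^L$ sets into $L$ equal classes and then choose $L2^{L-1}$ bijections. The number of choices is
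$$\frac{(N!)^{2^L}}{((N/L)!)^{L2^{L-1}}}\ \ge\ (LN/\mathrm e^2)^{2^{L-1}N}.$$
Put $\Lambda=LN$. The family has at least $(\Lambda/\mathrm e^2)^M$ graphs. A cross cell has $\Lambda$ possible mates, of which $\Lambda/L$ belong to each level.

**5.2. ANALYSIS.** For each graph, fix an execution given by Lemma 3.1. The *route* of a pointer into the input is the sequence of fields followed from the initial pointer to obtain it. There are no handles, so the branch outcomes determine the route of every such pointer. They also determine the route of the cell from which each weight was read. At most $\tau$ nonempty routes occur, and every prefix of an occurring route occurs.

The decoder asks for the branch outcomes, for a flag on each step, and for one bit per route telling whether it ends at a cross cell. This costs at most $8^\tau$.

Call a route an *anchor* if its last move goes from a cross cell to a record that is not a cross cell, and some occurring extension of it ends at a cross cell. An anchor ends at the record of an ordinary vertex or at its first path cell.

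**LEMMA 5.1.** *There are at most $\tau/d$ anchors.*

PROOF. Give height 0 to ordinary vertex records and path cells. Give height $j$ to hub $j$ and to both cells of each of its edges, and height 1 to the padding. Among these records a move raises the height by at most one, and cross cells are entered only from height $d$.

Each anchor therefore has at least $d$ occurring extensions that meet no further cross cell. These sets of extensions are disjoint for different anchors. □

The decoder asks for the vertex at which each anchor ends. This costs at most $n^{\tau/d}\le2^\tau$.

**LEMMA 5.2.** *If a route ends in layer $p$, the decoder knows $p$. Once all earlier layers are exposed, it also knows a cell of the edge at which the route ends.*

PROOF. Consider the final run of cross cells on the route. It is preceded by a run of other records, which begins at the initial pointer or at the end of an anchor. The pointer fields of those records are the same throughout the family. So the decoder knows the first cell of the final run, which is in layer 1.

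From there the route uses only *next*, which advances one layer, and *mate*, which stays in the layer. Thus $p$ is known, and the earlier layers determine the cell at which the route enters layer $p$. Further *mate* moves stay on the same edge. □

The decoder now works in stages $p=1,\dots,d$. In stage $p$ it goes through the comparisons of two cross edges whose larger layer is $p$. These are flagged and treated exactly as in case (c) of Section 4.2, which Lemma 5.2 makes possible. It then makes plain exposures of the rest of layer $p$.

A settled edge of layer $p$ is compared with a lighter edge of its level, and that edge lies in a layer at most $p$. So the settled edge is exposed by a flagged comparison in stage $p$. Each flagged comparison exposes at most two edges, so at least $M/10$ are flagged. By Lemma 3.2,
$$(\Lambda/\mathrm e^2)^M\le16^\tau\Lambda^ML^{-M/10},$$
and again $\tau=\Omega(m\lambda)$.

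**THEOREM 5.3.** *Let $2n\le m\le\binom n2$. Suppose adjacency lists are singly linked and each cell points to its mate. Every $0$-handle machine that solves MST or verification takes time $\Omega(m\log\log(4+n^2/m))$.*

## 6. *The Algorithms*

We begin by writing the numbers $1,\dots,n$ in the labels of the vertices. A *part* is a component of the forest of MST edges found so far. It is stored as a work record with a list of its vertices, and its *size* is the number of those vertices. Each vertex is labeled with a number identifying its part.

**6.1. A RANDOMIZED ALGORITHM.** Let $h_1=\max\{h,1\}$, and let $\sigma$ be the least power of two that is at least $\log(4+n/h_1)$.

**LEMMA 6.1.** *Given $k$ cells, an $h$-handle machine can find the work records of the parts containing their targets in time $O(n+k\sigma)$.*

PROOF. Mark the targets. Scan the parts, and form a pair (vertex, part) for each of the at most $k$ marked vertices. Cut $1,\dots,n$ into intervals of length at most $h_1$. Distribute the cells and the pairs among these $\lceil n/h_1\rceil$ intervals, using a balanced search tree.

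For each interval in turn, point the handles of its marked vertices to their parts, read off the answers, and clear the handles. If $h=0$, an interval contains one vertex and no handle is needed. □

**LEMMA 6.2.** *A Borůvka step, which adds the lightest edge leaving each part, takes $O(m)$ time without handles.*

PROOF. Find the lightest cell leaving each part, and write the number of its target in a label of its owner. Then scan all cells, marking the cell from $u$ to $v$ if either endpoint holds the number of the other. Both cells of every chosen edge are now marked. A depth-first search along marked cells rebuilds and labels the parts. □

The algorithm samples and filters as in Karger et al. [1995]. It copies few enough edges to afford Lemma 6.1, and it filters the others where they lie.

**SampleMSF**

1. Perform Borůvka steps until the number $r$ of parts is at most $m/\sigma^2$. If only one part remains, stop. Let $H$ be the loopless multigraph obtained by contracting the parts.

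2. Sample each edge of $H$ with probability $1/\sigma$, making the choice at the endpoint with the smaller number. Copy the sample into working memory by Lemma 6.1, and find its MSF $F$.

3. Decompose each tree of $F$ recursively. A subtree whose parts have total size at most $h$ is a *piece* and is left alone. From any other subtree remove a *centroid*, a part whose removal leaves subtrees of at most half the total size. Renumber the parts so that each subtree in the decomposition is an interval, and update the vertex labels.

4. Each part $P$ lies in a chain $S_0\supset S_1\supset\cdots$ of these subtrees. Store their intervals with $P$. For each $S_i$ that is not a piece, also store the largest weight on the path in $F$ from $P$ to the centroid of $S_i$, taken as $-\infty$ for an empty path.

5. For each cell from a part $P$ to a different part $Q$, find the last $S_i$ in the chain of $P$ that contains $Q$. If there is none, keep the edge. If $S_i$ is not a piece, keep the edge if its weight is at most the weight stored for $S_i$.

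6. For each piece in turn, put handles on its vertices, copy the subgraph of $H$ that it induces, and clear the handles. Keep the MSF of this subgraph.

7. Copy the kept edges by Lemma 6.1, discard duplicates, and find their MSF. Return it together with the edges from Step 1.

*Correctness.* An edge inside a piece is discarded only if it is heaviest on a cycle. Consider any other edge whose endpoints $P,Q$ are connected in $F$. The path between them passes through the centroid of the last subtree containing both. The two cells of the edge test it against the two halves of this path. So Step 5 keeps exactly the $F$-light edges that are not inside a piece, and no MST edge is lost.

*Running time.* A subtree at depth $i$ has total size at most $n/2^i$, so chains have length $O(\sigma)$. Steps 3 and 4 therefore take $O(n+r\sigma)$ time. Step 6 takes $O(m)$ time, because the pieces are disjoint. The sample has expected size at most $m/\sigma$. By Lemma 2.2, the expected number of kept edges is at most $r\sigma+r=O(m/\sigma)$. So Steps 2 and 7 take expected time $O(m)$.

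Step 1 makes $O(\log\sigma)$ Borůvka steps, and makes none unless $m/n<\sigma^2$. In that case $K\ge (n/h_1)/(1+\sigma^2)$, so $\log\sigma=O(\lambda)$.

In Step 5 the number of $Q$ is read from the target of the cell. We search the nested intervals of $P$ by doubling and then bisecting, using a search tree built once for $P$. Finding $S_i$ takes $O(\log(2+i))$ time, so the total is $O(m\log\sigma)$.

There is a second bound on Step 5. Since the input is simple, at most $n^2/2^i$ edges lie inside subtrees of depth $i$. With $i_0=\lceil\log(n^2/m)\rceil$, the total is therefore
$$O\Big(\sum_{j\ge0}m2^{-j}\log(2+i_0+j)\Big)=O(m\log(2+i_0)).$$
As $\min\{n/h_1,\,n^2/m\}\le2K$, the smaller of the two bounds is $O(m\lambda)$.

**THEOREM 6.3.** *SampleMSF runs on an $h$-handle machine, always returns the MST, and takes expected time $O(m\lambda)$. Hence, for $2n\le m\le\binom n2$, the randomized complexity of MST is $\Theta(m\lambda)$ in the settings of Theorems 4.2 and 5.3.*

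**6.2. A DETERMINISTIC ALGORITHM.** Here we allow $O(n\log n)$ additional time. This pays for a search by vertex number whenever a chosen edge merges two parts. It also pays for relabeling all vertices $O(\log n)$ times.

*First stage.* If $h\ge4$, we run one phase of Fredman and Tarjan [1987] with a bounded heap. Let $k=\lfloor h/2\rfloor$. From each unvisited vertex, grow a tree by repeatedly adding its lightest outgoing edge. Stop when the tree has $k$ vertices, meets an earlier tree, or spans the graph.

The neighbors of the growing tree are kept in a Fibonacci heap, keyed by their lightest known edges to the tree. Their handles point to their heap nodes. Whenever the heap reaches $h$ entries, rebuild it from the $k$ lightest and clear the other handles. Clear all handles when the tree is finished.

A dropped edge is heavier than edges from the tree to $k$ distinct outside vertices. Fewer than $k$ further vertices are added, so the dropped edge is never the one required. Rebuilding is charged to the insertions. The stage takes $O(m+n\log n)$ time and leaves parts of size at least $\min\{k,n\}$.

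*Second stage.* We adapt the algorithm of Yao [1975]. Let $s=\lceil\log(4+K)\rceil$. By $\lceil\log s\rceil$ rounds of median splitting, divide the cells of each vertex $v$ into *buckets* of consecutive weights, each with at most $\lceil\deg(v)/s\rceil$ cells. Then repeatedly halve the lightest bucket until it has one cell. This takes $O(m(1+\log s))$ time. The size of each bucket exceeds the total size of all lighter buckets by at most one.

Now perform rounds $i=0,1,\dots$ until one part remains. Before round $i$, all parts have size at least $2^i$. Those of size less than $2^{i+1}$ are *active*. Each vertex of an active part scans its remaining buckets from the lightest, discarding any bucket that has no cell leaving the part, and stops at the first bucket that has one. Each active part then adds its lightest outgoing edge.

Discarded buckets cost $O(m)$ in total. The bucket at which $v$ stops has at most $\lceil\deg(v)/s\rceil$ cells. It also has at most $2^{i+1}$ cells, since all lighter buckets lead into the part of $v$. Apart from discards, round $i$ thus costs
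$$O(n+\min\{m/s,\ n2^i\}).$$

The terms $O(n)$ sum to $O(n\log n)$. The rounds with $2^i\le m/n$ contribute a further $O(m)$. The rounds with $2^{i+1}\le\lfloor h/2\rfloor$ have no active parts. All other rounds have $2^i=\Omega(h+m/n)$, so there are $O(s)$ of them, and they also contribute $O(m)$.

**THEOREM 6.4.** *A deterministic $h$-handle machine can find the MST in time $O(m\lambda+n\log n)$. In the settings of Theorems 4.2 and 5.3, this is optimal when $m\ge n\log n$.*

## 7. *Performance on Random Graphs*

Pettie and Ramachandran [2002] also proved that their algorithm is linear on almost all graphs, whatever the weights. Above polylogarithmic density, this property survives the loss of all handles.

**THEOREM 7.1.** *There is a deterministic $0$-handle MST algorithm with the following property. With probability $1-O(1/n)$, a uniformly random graph with $n$ vertices and $m\ge n\log^2n$ edges is solved in $O(m)$ time for all weights and all orders of its lists.*

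PROOF. At this density the graph is connected with probability $1-O(1/n)$. Run the second stage of Section 6.2 with $s=1$. Preparing and discarding buckets costs $O(m)$. The rest of round $i$ costs $O(n+x_i)$, where $x_i$ is the number of edges inside active parts.

Fix a set of $u$ vertices, and let $\mu=mu^2/n^2$ and $z=\lceil6\mu+2u\log n\rceil$. The set spans at least $z$ edges with probability at most
$$\binom{\binom u2}{z}\Big(m\Big/\binom n2\Big)^z\le(\mathrm e\mu/z)^z\le n^{-2u}.$$
By a union bound, with probability $1-O(1/n)$ this happens for no set. In that case $x_i\le 12m2^i/n+2n\log n$ for every $i$, whatever the weights. Summing over $i\le\log n$ gives $O(m+n\log^2n)$. □

## 8. *Discussion*

The lower bound measures the cost of bringing weights together. A machine without handles can copy the graph in $O(m\log n)$ time, comparing no weights, and then finish with $O(m)$ comparisons. Nor does the difficulty lie in deciding which comparisons to make. Our decoders receive all branch outcomes, so the proofs still apply if an oracle that knows the unweighted graph directs the branches.

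The proofs build on known ideas. Counting the executions of a pointer program underlies the separations of Ben-Amram and Galil [1992] and Pippenger [1997], and Fredman [1999] obtained a $\log\log n$ bound for pairing heaps by counting. Using an algorithm to compress its own input is the method of Gennaro and Trevisan [2000], among others. What we add is a way to make such a count work when the machine may traverse its entire linked input before doing anything useful.

A purely functional program without arrays, given the adjacency lists of Section 2.1 as an immutable linked structure, runs on a $0$-handle machine. Theorem 4.2 therefore applies to it, while mutation permits linear time. Pippenger's separation of pure from impure Lisp uses an online problem. Ours is offline, although it relies on a cyclic input structure and, like his, on indivisible data items. Our upper bounds do not transfer to this setting, since they write labels.

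## 9. *Conclusion*

On a pointer machine with the adjacency lists of Section 2.1 and $2n\le m=o(n^2)$, the running time of MST matches its decision-tree complexity exactly when $\Omega(n)$ handles are available. With fewer handles, the randomized complexity grows by a factor of $\Theta(\lambda)$.

Two cases remain open. We have not shown that $O(m\lambda)$ time can always be attained deterministically when $m<n\log n$. Also, our lower bounds do not cover mate pointers combined with handles or with backward pointers. A tight bound for graphs of bounded degree, where a mate can be found in constant time, would remove this dependence on the representation.
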